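# Minimax Confidence Sequences for the Asymptotic Variance of Causal Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among identification formulas from sequentially collected data requires confidence sequences for the asymptotic variances of their estimators. Malek and Chiappa stated such a sequence with a width quadratic in the nuisance error. We show that their statement is false and determine the correct width. Suppose that the influence function has smoothness $s\in[1,2]$ in a collection of nested regressions, each learnable at rate $u_n$. Then the nuisance contributes $u_n^s+U_n$ to the width, where $U_n$ is an explicit series whose first term is $u_n^2$. We construct a finite-sample confidence sequence with this width and prove a matching lower bound for every rate. No additional nuisance function is modeled. As an application, we determine the sample complexity of formula selection up to the usual logarithmic factors of best-arm identification.

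## 1 Introduction

An observational study often admits several formulas that identify the same causal effect. Their estimators use different covariates and have different precision, so an investigator with a limited budget has to choose. The choice depends on asymptotic variances, which in turn depend on unknown nuisance functions such as the propensity score.

Malek and Chiappa [17] cast this choice as best-arm identification. Their main result is a confidence sequence for the asymptotic variance with half-width $2L^2(u_n^\eta)^2$ plus sampling terms. Here $L$ is the Lipschitz constant of the influence function and $u_n^\eta$ bounds the nuisance error. (This is Theorem 1 of their submitted version, whose numbering we use.) The result does not hold. Under its hypotheses, no procedure can guarantee a width of smaller order than $u_n^\eta$. We ask how far this first-order width can be improved when the error bound is a guarantee of the learner over a function class.

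Targeted variance estimators [19, 22] and recursive debiasing [6] remove first-order bias by estimating further functions, such as conditional variances. Balancing weights [1, 12, 20] can avoid models for such functions. The closest work is by Gu, Yin, Cai and Fan [11], Gu [10], and Hu and Simchi-Levi [13], who refine the structure-agnostic framework of [2]. They treat the partial linear model, with extensions to linear functionals, and obtain sharp rates in terms of approximation errors and Rademacher critical radii. Those results do not cover nonlinear functionals of nested regressions, and they do not say what a learning rate alone implies. For instance, in the neural network example of [11], a prediction rate $n^{-\nu}$ leads to the remainder $n^{-\nu/(1-\nu)}$, which is parametric only for $\nu\ge1/3$. Bradic et al. [4] locate the root-$n$ threshold for linear functionals of approximately sparse regressions.

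This paper makes three contributions. First, we add a balancing correction to the estimator of [17] (Section 2) and derive a confidence sequence for it (Section 3). For smooth influence functions and nuisance rate $n^{-\nu}$, the width is parametric when $\nu>1/4$ and has order $n^{-\nu/(1-2\nu)}$ when $\nu<1/4$. Second, we prove that the nuisance term is optimal up to a constant, for every rate and every smoothness from Lipschitz to twice differentiable. In particular, the parametric threshold is $n^{-1/4}(\log n)^{-1/2}$, so even $o(n^{-1/4})$ is insufficient. Third, we give upper and lower bounds for formula selection (Section 4).

## 2 Variance Estimation with Learnable Nuisance Functions

**Problem Setting.** We observe i.i.d. copies of $W=(Z,X,Y)$. An estimator of a causal contrast has uncentered influence function $\psi(W,\eta)$, and our target is $\sigma^2=\mathrm{var}[\psi(W,\eta)]$. The nuisance $\eta=(\eta_1,\dots,\eta_d)$ consists of regressions
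$$\eta_j(V_j)=\mathbb E[T_j(W,\eta)\mid V_j],$$
where $V_j$ is a function of $W$ and the known response $T_j$ depends on $\eta$ only through $\eta_1,\dots,\eta_{j-1}$. All nuisance functions, candidates and estimates take values in $[b,1-b]$ for some $b>0$. We set $T_{d+1}:=\psi$.

**Smoothness.** An influence function may evaluate a regression at counterfactual arguments. We describe these arguments by a Markov kernel $\Pi_j$ and write $\Pi_jg(w)=\int g(v)\Pi_j(w,dv)$.

**Assumption 1.** *There are known $s\in[1,2]$ and $L,\kappa\ge1$ such that $\mathbb E[\Pi_jg(W)]\le\kappa\mathbb E[g(V_j)]$ for all $g\ge0$, and $|T_k|\le L$ for $k\le d+1$. There are known linear maps $\dot T_{kj}(w,h)$, $j<k$, with $|\dot T_{kj}(w,h)[g]|\le L\,\Pi_j|g|(w)$, such that for all candidates $h,h'$,*
$$\Big|T_k(w,h')-T_k(w,h)-\sum_{j<k}\dot T_{kj}(w,h)[h'_j-h_j]\Big|\le L\sum_{j<k}\Pi_j|h_j'-h_j|^s(w).$$

For $s=1$ this is a Lipschitz condition. The case $s=2$ covers twice continuously differentiable functions of finitely many evaluations of $\eta$, and $\kappa$ expresses positivity. For the augmented inverse probability weighted estimator (AIPWE) with a bounded, rescaled outcome, $\eta$ consists of the propensity and the outcome regression. Its kernels are $\Pi_1g=g(Z)$ and $\Pi_2g=\{g(0,Z)+g(1,Z)\}/2$. The frontdoor estimator with a finite mediator and the sequential-regression estimator of the g-formula are covered in the same way.

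**Nuisance Estimates.** As in [17], we are given an estimator $\hat\eta$ and a boundary function for its error.

**Assumption 2.** *Each $\eta_j$ lies in a known class $\mathcal H_j$. With probability at least $1-\alpha/2$, for all $n\in\{1,2,4,\dots\}$ the estimate from $n$ observations satisfies $\max_j\|\hat\eta_j-\eta_j\|_{L^2(P)}\le u_n^\eta$.*

We take the classes to be pointwise separable, so that all suprema below are measurable.

**Definition 1.** *A rate is a nonincreasing positive sequence $u$ with $u_1=1$ and $nu_n^2$ nondecreasing. A class $\mathcal H$ is learnable at rate $u$ if some algorithm has the following property. For every $n$, every $h\in\mathcal H$ and every law $Q$, given $n$ i.i.d. pairs with $V\sim Q$ and $T\mid V\sim\mathrm{Bernoulli}(h(V))$, it returns $\hat h$ with $\|\hat h-h\|_{L^2(Q)}\le u_n$ with probability at least $1/2$.*

The quantity that replaces $u_n^2$ in our results is
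$$U_n:=\sum_{j\ge0:\ 2^ju_{4^jn}\le1}2^j\,u_{4^jn}^2=u_n^2+2u_{4n}^2+4u_{16n}^2+\cdots.\tag{1}$$
It depends on how well the learner would perform on samples larger than the one available. The $j$th term is at most $\min(2^ju_n^2,2^{-j})$, so $u_n^2\le U_n\le4u_n$. Comparing terms also gives $U_{n'}\ge(n/n')U_n$ for $n'\ge n$.

**Balanced Sample-Splitting Estimator.** Deal the observations cyclically into folds $0,\dots,d+1$, and update whenever the fold size $n$ reaches a power of two. Let $\mathbb E_k$ and $\mathrm{var}_k$ be the empirical mean and variance on fold $k$. Compute $\hat\eta$ on fold $0$.

We attach a weight vector $\omega^k\in[-B_k,B_k]^n$ to each remaining fold, where
$$B_{d+1}=4L,\qquad B_j=\kappa L\sum_{k>j}B_k,\qquad B:=\sum_{k\ge1}B_k=4L(1+\kappa L)^d.$$
On the last fold, $\omega^{d+1}=2\{\psi(W,\hat\eta)-\mathbb E_{d+1}\psi(W,\hat\eta)\}$. For $j=d,\dots,1$, put $\mathcal G_j=(\mathcal H_j-\hat\eta_j)\cup\{0\}$ and
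$$\Lambda_j(g)=\sum_{k>j}\mathbb E_k\big[\omega^k\,\dot T_{kj}(W,\hat\eta)[g]\big].$$
Let $\omega^j$ be the least-norm solution of the convex program
$$I_j:=\min_{\omega\in[-B_j,B_j]^n}\ \sup_{g\in\mathcal G_j}\Big\{\big|\Lambda_j(g)-\mathbb E_j[\omega\,g(V_j)]\big|-\mathbb E_j[g(V_j)^2]\Big\}.\tag{2}$$
The estimator is
$$\hat\sigma_n^2=\mathrm{var}_{d+1}[\psi(W,\hat\eta)]+\sum_{j=1}^d\mathbb E_j\big[\omega^j\{T_j(W,\hat\eta)-\hat\eta_j(V_j)\}\big].\tag{3}$$
Its first term is the estimator of [17]. The quadratic offset in (2) is taken from [11], and balancing one fold against another appears in [10].

## 3 Finite-Sample Confidence Sequences of Optimal Width

### 3.1 The Uncorrected Estimator

Theorem 1 of [17] fails even without covariates. Let $X$ be a fair coin. Let $Y=1/2$ when $X=0$, and let $Y$ be a fair coin when $X=1$. With the outcome regression known, the AIPWE has $\psi=X(Y-1/2)/e$, which is bounded and Lipschitz for $e\in[1/4,3/4]$. At the true value $e=1/2$ we have $\sigma^2=1/2$.

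The estimate $\hat e=1/2+n^{-1/4}/8$ has boundary function $n^{-1/4}$. It multiplies the oracle empirical variance by $(1+n^{-1/4}/4)^{-2}$. By the law of the iterated logarithm, the error is almost surely asymptotic to $-n^{-1/4}/4$. The claimed half-width is $O(\sqrt{\log n/n})$, so the claimed sequence fails with probability one.

The proof in [17] treats the covariance of $\psi(W,\eta)$ and $\psi(W,\hat\eta)-\psi(W,\eta)$ as second order. The correction in (3) is designed to cancel this term.

### 3.2 Confidence Sequences for the Balanced Estimator

For $n=2^i$, let $\ell_n=\log\{18d^2(i+1)(i+2)/\alpha\}$. Complete proofs of all theorems are in the appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and define*
$$\beta_n=\sum_{j=1}^dI_j+4dLB\Big\{\kappa(u_n^\eta)^s+\sqrt{\ell_n/n}\Big\}.$$

*(a) With probability at least $1-\alpha$, $|\hat\sigma_n^2-\sigma^2|\le\beta_n$ for all $n\in\{1,2,4,\dots\}$.*

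*(b) If every $\mathcal H_j$ is learnable at rate $u$, then with probability at least $1-\alpha$, for all such $n$,*
$$\beta_n\le C\Big\{(u_n^\eta)^s+U_n+\sqrt{\ell_n/n}\Big\},$$
*where $C$ depends only on $d,L,\kappa,b$.*

Keeping the latest interval between updates gives a confidence sequence. The half-width is computed from the data, and coverage does not rely on learnability. Neither part imposes a model on conditional variances or Riesz representers, and the classes need not be convex.

**Corollary 1.** *If $u_n\asymp n^{-\nu}$ with $0<\nu\le1/2$, Theorem 1(b) holds with*
$$U_n\asymp\begin{cases}n^{-2\nu},&\nu>1/4,\\ n^{-1/2}\log n,&\nu=1/4,\\ n^{-\nu/(1-2\nu)},&\nu<1/4.\end{cases}$$
*If $u_n\asymp n^{-1/4}(\log n)^{-a}$, it holds with $U_n\asymp n^{-1/2}(\log n)^{1-2a}$.*

*Proof.* For polynomial rates, the $j$th term of (1) has order $2^{j(1-4\nu)}n^{-2\nu}$. When $\nu\le1/4$, the sum ends at $2^j\asymp n^{\nu/(1-2\nu)}$. For the last rate there are order $\log n$ terms, each of order $n^{-1/2}(\log n)^{-2a}$. □

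**Proof Outline for Theorem 1.** The error of (3) splits into conditionally centered sums, Taylor remainders, and the imbalances controlled by (2). This gives (a). For (b), we consider running the learner on $4^jn$ synthetic observations supported on the observed covariates. Fano's inequality then bounds the local entropy of the class, and chaining over $j$ produces (1). Nesting adds a difficulty, since $\Lambda_j$ involves previously optimized weights and is not an i.i.d. average. We resolve it by duality: a comparison of $L^1$ norms across folds shows that every choice of bounded previous weights can be balanced. □

### 3.3 Lower Bounds

Say that a model *forces width* $\lambda_n$ if it contains a law $P_0$ with the following property. For every $n$, any interval based on $n$ observations that covers $\sigma^2$ with probability at least $1-\alpha$ throughout the model has length at least $\lambda_n$ with $P_0$-probability at least $1/2$.

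**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold for every rate $u$ and every $\alpha\le1/20$.*

*(a) For the AIPWE, there is a model on which a propensity estimator has sup-norm boundary function $u_n$ at level $\alpha/3$, and which forces width $cu_n/\sqrt{\log(1/\alpha)}$.*

*(b) For every $s\in[1,2]$, there are an influence function and a model that force width*
$$c\Big\{u_n^s+U_n+\min\big(1,\sqrt{\log(1/\alpha)/n}\big)\Big\}.$$
*They satisfy Assumptions 1 and 2 with $d=1$, universal $b,L,\kappa$, a class learnable at rate $u$, and $(u_n^\eta)^2=u_n^2+C\ell_n/n$. For $s=2$, the influence function is that of the AIPWE.*

Part (a) shows that a boundary function alone cannot give more than a first-order width, whichever estimator is used. Part (b) matches Theorem 1 up to constants, apart from the iterated logarithm in $\ell_n$ that comes from time uniformity. For $u_n\asymp n^{-\nu}$ with $\nu<1/2$, the optimal exponent of $1/n$ is therefore
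$$\min\Big\{\frac12,\ s\nu,\ \frac{\nu}{1-2\nu}\Big\}.$$

## 4 Successive Elimination with Balanced Confidence Sequences

Consider $K$ formulas with variances $\sigma_k^2$ and costs $c_k$, and suppose that $k^*$ uniquely minimizes $c_k\sigma_k^2$. Let $\Delta_k=\min\{1/4,\ c_k\sigma_k^2-c_{k^*}\sigma_{k^*}^2\}$ for $k\ne k^*$, and let $\Delta_{k^*}$ be the smallest of these gaps. We use successive elimination [8].

> **Algorithm 1.** Start with all arms active. For $n=1,2,4,\dots$, until one arm remains:
> 1. Extend the sample of each active arm to $(d+2)n$ observations.
> 2. Compute its estimate $\hat\sigma_k^2$ and half-width $\beta_k$ at level $\alpha=\delta/(2K)$.
> 3. Remove arm $k$ if $c_k(\hat\sigma_k^2-\beta_k)>c_l(\hat\sigma_l^2+\beta_l)$ for some active arm $l$.

Define
$$H_\nu(\Delta)=\begin{cases}\Delta^{-2},&\nu>1/4,\\ \Delta^{-2}\log^2(1/\Delta),&\nu=1/4,\\ \Delta^{2-1/\nu},&\nu<1/4.\end{cases}$$

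**Theorem 3.** *Let $u_n\asymp n^{-\nu}$ be a rate. Suppose that the costs are bounded and that every arm satisfies the conditions of Theorem 1(b) with $s=2$ and $(u_n^\eta)^2=O(u_n^2+\ell_n/n)$. With probability at least $1-\delta$, Algorithm 1 returns $k^*$ after*
$$O\Big(\sum_{k=1}^K\Big\{\Delta_k^{-2}\log\frac{K\log(1/\Delta_k)}{\delta}+H_\nu(\Delta_k)\Big\}\Big)$$
*observations.*

*Conversely, let $\delta\le1/20$ and let the gaps be below a constant depending only on $u$. There are a model of $K$ adjustment formulas satisfying these conditions, and an instance with these gaps, on which every algorithm with error probability at most $\delta$ throughout the model has expected sample size*
$$\Omega\Big(\sum_{k=1}^K\big\{\Delta_k^{-2}\log(1/\delta)+H_\nu(\Delta_k)\big\}\Big).$$

For $\nu<1/4$, a first-order confidence sequence needs order $\Delta_k^{-1/\nu}$ observations per arm, so balancing saves a factor $\Delta_k^{-2}$. The order $\Delta_k^{-1/(2\nu)}$ asserted, up to logarithms, in Theorem 3 of [17] is unattainable.

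## 5 Discussion

The worst-case cost of certifying an asymptotic variance is determined by the smoothness of the influence function and by the learning curve of its nuisance. The error at the current sample size is not enough to determine it.

Our upper bound assumes bounded influence functions and known nuisance classes. Evaluating the objective in (2) requires optimization over $\mathcal H_j$, which may be expensive. The lower bounds concern the hardest class with a given rate, and particular classes may admit shorter intervals.

## A Proof of Theorem 1

We use the Hoeffding, Bernstein, bounded-differences and Gaussian concentration inequalities in their standard forms [3].

### A.1 Coverage

Fix $n$ and condition on fold $0$. Put
$$g_j=\eta_j-\hat\eta_j,\qquad r=\max_j\|g_j\|_{L^2(P)}\le1,\qquad \xi_j=T_j(W,\eta)-\eta_j(V_j).$$
Define $R_k$ by $T_k(W,\eta)-T_k(W,\hat\eta)=\sum_{j<k}\dot T_{kj}(W,\hat\eta)[g_j]+R_k$, and let $D=\psi(W,\eta)-\psi(W,\hat\eta)$. We have the identity
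$$\mathrm{var}_{d+1}[\psi(W,\eta)]=\mathrm{var}_{d+1}[\psi(W,\hat\eta)]+\mathbb E_{d+1}[\omega^{d+1}D]+\mathrm{var}_{d+1}[D].$$
Substituting into (3) gives
$$\begin{aligned}\hat\sigma_n^2-\mathrm{var}_{d+1}[\psi(W,\eta)]={}&\sum_{j\le d}\mathbb E_j[\omega^j\xi_j]+\sum_{j\le d}\big\{\mathbb E_j[\omega^jg_j]-\Lambda_j(g_j)\big\}\\&-\sum_{k\le d+1}\mathbb E_k[\omega^kR_k]-\mathrm{var}_{d+1}[D].\end{aligned}\tag{4}$$

Since $g_j\in\mathcal G_j$, the $j$th term in braces has absolute value at most $I_j+\mathbb E_jg_j^2$.

Let $G=\sum_j\Pi_j|g_j|^s\in[0,d]$, so that $\mathbb EG\le\kappa dr^s$. Assumption 1 gives $|R_k|\le LG$ and $|D|\le2L\sum_j\Pi_j|g_j|$. Hence $D^2\le4dL^2G\le LBG$. The second line of (4) therefore has absolute value at most $2LB\max_k\mathbb E_kG$.

The vector $\omega^j$ is determined by fold $0$, the folds after $j$, and the values of $V_j$ in fold $j$. Given these, the residuals $\xi_j$ in fold $j$ are independent and centered, and each lies in an interval of length $2L$.

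Put $\epsilon=\sqrt{\ell_n/(2n)}$. By Hoeffding's inequality, outside an event of probability $(4d+5)e^{-\ell_n}$ we have, for all $j$ and $k$,
$$|\mathbb E_j[\omega^j\xi_j]|\le2LB_j\epsilon,\qquad\mathbb E_jg_j^2\le r^s+\epsilon,\qquad\mathbb E_kG\le d(\kappa r^s+\epsilon),$$
and, at the true $\eta$,
$$|(\mathbb E_{d+1}-\mathbb E)\psi^2|\le L^2\epsilon,\qquad|(\mathbb E_{d+1}-\mathbb E)\psi|\le2L\epsilon.$$
The last two bounds give $|\mathrm{var}_{d+1}[\psi(W,\eta)]-\sigma^2|\le5L^2\epsilon$. Adding the terms and using $B\ge8L$,
$$|\hat\sigma_n^2-\sigma^2|\le\sum_jI_j+3\kappa dLB\,r^s+5dLB\,\epsilon.$$
This is at most $\beta_n$ when $r\le u_n^\eta$. The failure probabilities sum over $n=2^i$ to at most $\alpha/2$, and Assumption 2 contributes another $\alpha/2$. This proves (a).

### A.2 From Learnability to Complexity

Let $\mathcal H$ be learnable at rate $u$, let $h_0$ be a fixed $[0,1]$-valued function, and put
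$$\mathcal G=(\mathcal H-h_0)\cup\{0\},\qquad\rho_n=U_n+n^{-1/2}.$$
We write $Q_n$ for an empirical measure on $n$ points and $\varepsilon$ for independent fair signs. Constants may depend on $b$ and on their subscripts. The next lemma bounds an offset complexity [16] by combining the Fano argument of [21] with chaining [7].

**Lemma 1.** *For any $n$ points and any $\lambda>0$,*
$$\mathbb E\sup_{g\in\mathcal G}\{|Q_n\varepsilon g|-\lambda Q_ng^2\}\le C_\lambda\rho_n.$$

*Proof.* All distances are in $L^2(Q_n)$. For $S\subseteq\mathcal H$, let $\mathsf w(S)=\mathbb E\sup_{h\in S}Q_n\zeta h$, where $\zeta$ is a standard Gaussian vector. Let $\Gamma(r)$ be the supremum of $\mathsf w(S)$ over sets of diameter at most $r$. Cauchy–Schwarz gives $\Gamma(r)\le r$.

*A recursion.* Suppose that $S$ has diameter at most $r$ and contains $m$ functions at pairwise distances exceeding $2u_N$. Draw one uniformly, and give the learner $N$ Bernoulli observations with covariate law $Q_n$. Its output identifies the function with probability at least $1/2$. The pairwise Kullback–Leibler divergences are at most $2Nr^2/b$, so Fano's inequality gives
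$$\log m\le4Nr^2/b+2\log2.$$
A maximal separated subset thus partitions $S$ into $m$ sets of diameter at most $4u_N$, with this bound on $m$.

Fix $h_1\in S$. The supremum of $Q_n\zeta(h-h_1)$ over each part is $r/\sqrt n$-Lipschitz in $\zeta$. By Gaussian concentration, the expected maximum over the parts exceeds the largest expectation by at most $r\sqrt{2\log m/n}$. Hence, for every $N$,
$$\Gamma(r)\le\Gamma(4u_N)+Cr\sqrt{(Nr^2+1)/n}.\tag{5}$$

*Small sets.* Put $x_j=u_{4^jn}$. Taking $r=4x_j$ and $N=4^{j+1}n$ in (5) gives $\Gamma(4x_j)\le\Gamma(4x_{j+1})+C2^jx_j^2$. The sequence $2^jx_j$ is nondecreasing, so the indices in (1) form an initial segment. If it ends at $J$, then $2^{J+1}x_J>1$, and $\Gamma(4x_{J+1})\le4x_J\le8\cdot2^Jx_J^2$. If it is infinite, then $x_j\to0$. In both cases $\Gamma(4u_n)\le CU_n$.

*Large sets.* Let $r\le2$ and $\epsilon\in(0,1]$. Apply (5) with $N=\lceil\epsilon^2n\rceil$, for which $u_N\le u_n/\epsilon$. Then apply it to the radius $4u_n/\epsilon$ with $N=n$. This yields
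$$\Gamma(r)\le C\epsilon r^2+Cn^{-1/2}+Cu_n^2/\epsilon^2+CU_n\le C\epsilon r^2+C_\epsilon\rho_n.\tag{6}$$

*Peeling.* For $i\ge0$, let $\Xi_i$ be the supremum of $Q_n\zeta(h-h_0)$ over the shell $2^{-i-1}<\|h-h_0\|\le2^{-i}$, omitting empty shells. For $\epsilon$ small in terms of $\lambda$, (6) gives $\mathbb E\Xi_i\le\lambda4^{-i-1}+C_\lambda\rho_n$. Also $\mathrm{var}(\Xi_i)\le4^{-i}/n$. Therefore
$$\mathbb E\sup_{g\in\mathcal G}\{Q_n\zeta g-\lambda Q_ng^2\}\le C_\lambda\rho_n+\sum_i\mathbb E|\Xi_i-\mathbb E\Xi_i|\le C_\lambda\rho_n+2n^{-1/2}.$$
Jensen's inequality over $|\zeta|$ replaces $\zeta$ by $\sqrt{2/\pi}\,\varepsilon$, and $\lambda$ was arbitrary. Since $0\in\mathcal G$, inserting the absolute value costs at most a factor of two. □

Let $\mathcal C$ be the convex hull of the pairs $(\pm g,g^2)$ with $g\in\mathcal G$.

**Lemma 2.** *Let $Q_n$ be the empirical measure of an i.i.d. sample from any law $Q$, and let $\lambda>0$. Each of the following has expectation at most $C_\lambda\rho_n$:*
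$$\sup_{g\in\mathcal G}(Qg^2-2Q_ng^2),\qquad\sup_{g\in\mathcal G}(Q_ng^2-2Qg^2),\qquad\sup_{(f,F)\in\mathcal C}\{\pm(Q_n-Q)|f|-\lambda QF\}.$$

*Proof.* We use contraction with an offset [18]. For a 1-Lipschitz $\varphi$, a bounded family of functions $f_t$, and bounded numbers $\chi_t$,
$$\mathbb E\sup_t\{Q_n\varepsilon\varphi(f_t)+\chi_t\}\le\mathbb E\sup_t\{Q_n\varepsilon f_t+\chi_t\}.$$

Let $Q_n'$ be an independent copy of $Q_n$. By Jensen's inequality, the first two expectations are at most
$$\mathbb E\sup_g\big\{\tfrac32(Q_n'-Q_n)g^2-\tfrac12(Q_n'+Q_n)g^2\big\}.$$
Symmetrization bounds this by $\mathbb E\sup_g\{3Q_n\varepsilon g^2-Q_ng^2\}$. Since $|g|\le1$, contraction bounds it further by $\mathbb E\sup_g\{6Q_n\varepsilon g-Q_ng^2\}$, and Lemma 1 applies.

For the third supremum, symmetrization and contraction give the bound
$$2\mathbb E\sup_{(f,F)\in\mathcal C}\big\{Q_n\varepsilon f-\tfrac\lambda2QF\big\}=2\mathbb E\sup_{g\in\mathcal G}\big\{|Q_n\varepsilon g|-\tfrac\lambda2Qg^2\big\},$$
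where the equality holds by linearity. Write $-\frac\lambda2Qg^2=-\frac\lambda4Q_ng^2+\frac\lambda4(Q_ng^2-2Qg^2)$, and apply Lemma 1 and the bound just proved. □

### A.3 Width

Condition on fold $0$ and fix $j$. Form $\mathcal C$ from $\mathcal G_j$. The function $\Lambda_j(f)-\mathbb E_j[\omega f]-\mathbb E_jF$ is affine in $(f,F)\in\mathcal C$. It is also affine and continuous in $\omega$, which ranges over a compact convex set. Under these conditions the minimum and supremum can be exchanged [9], so
$$I_j=\sup_{(f,F)\in\mathcal C}\{\Lambda_j(f)-B_j\mathbb E_j|f|-\mathbb E_jF\}.\tag{7}$$

Let $Q$ be the law of $V_j$, and put $\lambda=1/(4B_j)$ and $\rho=C(U_n+\sqrt{\ell_n/n})$. For $C$ large enough, each of the following holds uniformly on $\mathcal C$ with probability at least $1-e^{-\ell_n}$:
$$QF\le2\mathbb E_jF+\rho,\qquad Q|f|\le\mathbb E_j|f|+\lambda QF+\rho,$$
$$\mathbb E_k[\Pi_j|f|]\le\kappa(Q|f|+\lambda QF+\rho)\qquad(k>j).$$

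The first two follow from Lemma 2 and the bounded-differences inequality, since one observation changes each supremum by at most $2/n$. For the third, draw one point from $\Pi_j(W,\cdot)$ for each observation in fold $k$. These points are i.i.d. from a law $Q'\le\kappa Q$. Lemma 2 and conditional Jensen give
$$\mathbb E\sup_{\mathcal C}\{\mathbb E_k[\Pi_j|f|]-Q'|f|-\lambda Q'F\}\le C\rho_n,$$
and bounded differences applies again.

On these events, whatever the weights $\omega^k$ may be,
$$\begin{aligned}\Lambda_j(f)&\le L\sum_{k>j}B_k\mathbb E_k[\Pi_j|f|]\le B_j(Q|f|+\lambda QF+\rho)\\&\le B_j\mathbb E_j|f|+\tfrac12QF+2B_j\rho\le B_j\mathbb E_j|f|+\mathbb E_jF+(2B_j+1)\rho.\end{aligned}$$
By (7), $I_j\le(2B_j+1)\rho$. There are at most $d(d+2)$ events for each $n$, and $\sum_{n=2^i}d(d+2)e^{-\ell_n}\le\alpha$. This proves (b). □

## B Proof of Theorem 2

We use mixtures over sparse perturbations, as in [4, 5, 11, 13], with one perturbation at each of many scales.

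### B.1 A Family of Laws

Let $Z$ consist of independent fair signs $S_0$ and $Z_{m,i}$, where $m\ge1$ and $1\le i\le2^{4^m}$. Given indices $i_m$, put $S_m=Z_{m,i_m}$. Take finitely supported coefficients with
$$\gamma_0=\tfrac1{16},\qquad\gamma_m\ge0,\qquad\sum_{m\ge1}\gamma_m\le\tfrac1{16},\qquad\sum_{m\ge0}|a_m|\le\tfrac1{16},$$
and set
$$e(Z)=\tfrac12+\sum_{m\ge0}\gamma_mS_m,\qquad q(Z)=\tfrac14-\sum_{m\ge0}a_mS_m.$$
Given $Z$, there are three cases:

- With probability $1-e$, set $X=0$ and $Y=1/2$.
- With probability $e-q$, set $X=1$ and $Y=1/2$.
- With probability $q$, set $X=1$ and let $Y$ be a fair coin.

All these laws have outcome regression $1/2$ and the same marginal law of $(X,Y)$. The AIPWE has $\psi=X(Y-1/2)/e(Z)$ and $\sigma^2=\mathbb E[q/(4e^2)]$.

Let $P_0$ be the law whose only nonzero coefficient is $\gamma_0$. Denote its propensity by $e_0$ and its variance by $\sigma_0^2$. Call the coefficients *aligned* if the $a_m$ share a sign $\pm$ and $\gamma_m\le|a_m|/10$ for all $m\ge1$.

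**Lemma 3.** *For aligned coefficients, $\pm(\sigma^2-\sigma_0^2)\ge\sum_{m\ge0}|a_m|\gamma_m$. Suppose also that $a_0=0$ and $|a_m|\le2^m/(64\sqrt n)$. Then the law of $n$ observations, averaged over independent uniform indices $i_m$, is within total variation distance $0.15$ of $P_0^n$.*

*Proof.* Put $A=e-1/2$ and $\Phi(x)=(1+2x)^{-2}$, so that $\sigma^2=\mathbb E[q\Phi(A)]$. On $[-1/8,1/8]$ we have $\Phi'\le-2$ and $0\le\Phi''\le76$. Now
$$\sigma^2-\sigma_0^2=\tfrac14\mathbb E[\Phi(A)-\Phi(\gamma_0S_0)]-\sum_{m\ge0}a_m\mathbb E[S_m\Phi(A)].$$
By Taylor's theorem, the first term lies in $[0,10\sum_{m\ge1}\gamma_m^2]$. Conditioning on the other signs gives $-\mathbb E[S_m\Phi(A)]\ge2\gamma_m$. Alignment yields the first claim.

Under $P_0$, each of the three cases has conditional probability at least $3/16$. Level $m$ changes these probabilities by $S_m(-\gamma_m,\gamma_m+a_m,-a_m)$. Distinct signs are orthogonal and independent of $S_0$. Hence the one-observation likelihood ratios for indices $i$ and $i'$ have inner product $1+\sum_m\mathbf 1\{i_m=i'_m\}t_m$ in $L^2(P_0)$, where $0\le t_m\le12a_m^2$. Since $nt_m\le0.003\cdot4^m$, the mixture satisfies
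$$1+\chi^2\le\prod_{m\ge1}\big(1+2^{-4^m}e^{nt_m}\big)\le\exp\Big(\sum_{m\ge1}e^{-0.69\cdot4^m}\Big)<1.09.$$
Total variation is at most $\sqrt{\chi^2}/2$. □

We also use the law $P_a$ obtained from $P_0$ by setting $a_0=a$. By Lemma 3, it moves the variance by at least $|a|/16$ in the direction of $a$. Its three conditional probabilities are at least $1/8$, so
$$\mathrm{KL}(P_0\|P_a)\le\chi^2(P_0\|P_a)\le16a^2.\tag{8}$$

### B.2 Part (a)

For $m\ge1$, put $N_m=\lceil20\cdot4^m\log(3/\alpha)\rceil$. Let $P_{m,i}$ perturb $P_0$ at level $m$ only, with index $i$, $a_m=1/64$ and $\gamma_m=u_{N_m}/640$. Append an independent covariate that equals $(m,i)$ with probability $1/(20\cdot4^m)$ and is blank otherwise. Under $P_0$ it is always blank. The model consists of $P_0$ and all the $P_{m,i}$.

Estimate the propensity by $e_0$ until a nonblank value appears, and afterwards by the propensity that this value names. Under $P_{m,i}$, such a value appears by time $N_m$ with probability at least $1-\alpha/3$. Up to that time the error is at most $\gamma_m<u_n$. Thus $u$ is a boundary function.

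Given $n$, take the least $m\ge1$ with $4^m\ge n$. A nonblank value occurs among $n$ observations with probability at most $0.05$. By Lemma 3, the mixture over $i$ is therefore within total variation distance $0.2$ of $P_0^n$. Each component has variance at least $\sigma_0^2+\gamma_m/64$, and $u_{N_m}\ge u_n\sqrt{n/N_m}$.

Under $P_0$, a valid interval thus contains $\sigma_0^2$ and reaches $\sigma_0^2+cu_n/\sqrt{\log(1/\alpha)}$ with probability at least $1-2\alpha-0.2\ge1/2$. □

### B.3 A Class with a Prescribed Learning Rate

For universal constants $c_*\le1/64$ and $M\ge1$ chosen below, define the nonincreasing sequence
$$\theta_m=c_*\inf\{u_N:Nu_N^2\le M4^m\},\qquad m\ge1.$$
Let $\mathcal H$ consist of the propensities of Section B.1 with $\sum_{k\ge m}\gamma_k\le\theta_m$ for every $m\ge1$. Let $\mathcal P$ consist of all laws of that section with $e\in\mathcal H$.

**Lemma 4.** *For suitable $c_*$ and $M$, the class $\mathcal H$ is learnable at rate $u$, and Assumption 2 holds with $(u_n^\eta)^2=u_n^2+C\ell_n/n$.*

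*Proof.* Consider least squares from $N$ observations, with responses and candidates in $[0,1]$, regression function $h$, and any covariate law. With probability at least $1-e^{-t}$, the fit over a class $\mathcal F$ satisfies
$$\|\hat h-h\|^2\le C\Big\{\inf_{f\in\mathcal F}\|f-h\|^2+\frac{p+t}N\Big\}$$
in two standard cases. The first is a compact convex subset of a $p$-dimensional space [15, Section 5.1]. The second is a finite class with $p=\log(2|\mathcal F|)$, by Bernstein's inequality and a union bound.

Given $N$, let $m\ge0$ be least with $Nu_N^2\le M4^{m+1}$. Dropping all levels above $m$ changes a member of $\mathcal H$ by at most $\theta_{m+1}\le c_*u_N$ in sup norm. If $m=0$, return $e_0$.

Otherwise $4^m<Nu_N^2/M$. There are at most $e^{4^m}$ choices of $(i_1,\dots,i_m)$. For each, fit $\gamma_1,\dots,\gamma_m$ by least squares on half of the sample, subject to $\sum_{k=1}^m|\gamma_k|\le1/16$. Select among these fits by least squares on the other half. With probability at least $1-2e^{-t}$, the squared error is at most
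$$C(c_*^2+1/M)u_N^2+Ct/N.$$
For $t=2$ we have $t/N\le u_N^2/M$. A small $c_*$ and a large $M$ therefore give learnability. Taking $t=\ell_N$ and a union bound gives Assumption 2. □

**Lemma 5.** *For every $n$ and either sign, $\mathcal P$ contains a family of laws satisfying all conditions of Lemma 3, with $\sum_m|a_m|\gamma_m\ge cU_n-C/n$. If $nu_n^2>4M$, it also contains a family satisfying those conditions with positive sign and $|e-e_0|\ge cu_n$ everywhere.*

*Proof.* Let $m_0\ge1$ be least with $M4^{m_0+1}\ge nu_n^2$, and let $m_1\ge1$ be least with $4^{m_1}\ge n$. Then $m_0\le m_1$. For $m_0\le m\le m_1$, set
$$|a_m|=\frac{c_*2^m}{\sqrt n},\qquad\bar\theta_m=\min\Big\{\theta_m,\frac{|a_{m_0}|}{10}\Big\},\qquad\gamma_m=\bar\theta_m-\bar\theta_{m+1},$$
with $\bar\theta_{m_1+1}=0$. Leave the other coefficients as in $P_0$. The coefficients are aligned, $\sum_m|a_m|\le4c_*\le1/16$, and $e\in\mathcal H$. Summation by parts gives
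$$\sum_m|a_m|\gamma_m\ge\tfrac12\sum_{m=m_0}^{m_1}|a_m|\bar\theta_m.$$

Write $x_j=u_{4^jn}$ and $y_j=2^jx_j$, so that $U_n=\sum_{j:\,y_j\le1}2^{-j}y_j^2$. The terms with $ny_j^2\le4M$ total at most $8M/n$. Assign every other term to the level $m$ with
$$M4^m<ny_j^2\le M4^{m+1}.$$
Since $u_n\le y_j\le1$, this level lies between $m_0$ and $m_1$.

Let $j$ be the first index assigned to $m$. The terms assigned to $m$ total at most $8x_jy_j$, and $y_j\le C|a_m|$. At $N=4^jn$ we have $Nu_N^2=ny_j^2>M4^m$, so monotonicity gives $\theta_m\ge c_*x_j$. Also $|a_{m_0}|\ge c_*u_n/(2\sqrt M)$. Hence $\bar\theta_m\ge cx_j$. Summing over levels,
$$U_n\le8M/n+C\sum_m|a_m|\bar\theta_m,$$
which proves the first claim.

If $nu_n^2>4M$, the index $j=0$ is assigned to $m_0$, so $\bar\theta_{m_0}\ge cu_n$. For the second claim, use level $m_0$ alone, with the same $|a_{m_0}|$ and with $\gamma_{m_0}=\bar\theta_{m_0}$. □

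### B.4 Part (b)

Let $s=2$. On $\mathcal P$, the AIPWE satisfies Assumption 1 with $d=\kappa=1$, $b=1/4$ and a universal $L$. Lemma 4 supplies the remaining conditions.

By Lemmas 3 and 5, a valid interval reaches $\sigma_0^2+cU_n-C/n$ with $P_0$-probability at least $1-\alpha-0.15$.

Next take $a=\frac1{16}\min(1,\sqrt{\log(1/\alpha)/n})$. By Cauchy–Schwarz and (8), the $P_0$-probability of missing the variance of $P_a$ is at most
$$(\alpha e^{16na^2})^{1/2}\le\alpha^{15/32}\le1/4.$$
The interval also contains $\sigma_0^2$ with probability at least $1-\alpha$. Using the larger of the two shifts, its length is at least $\max(cU_n-C/n,\ a/16)$ with probability at least $1/2$. Since $a\ge1/(16\sqrt n)$ and $u_n^2\le U_n$, the claim follows.

For $s<2$, append an independent fair sign $S'$ to the observation and use
$$\psi_s(W,e)=\psi(W,e)+S'\big\{1+|e(Z)-e_0(Z)|^s\big\}.$$
The added term is centered for every candidate $e$, so $\psi_s$ is the influence function of the AIPWE plus a mean-zero control term. It satisfies Assumption 1 with a universal $L$, because the first-order Taylor remainder of $|x|^s$ at increment $t$ is at most $2|t|^s$.

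The variance of $\psi_s$ equals $\sigma_0^2+1$ under $P_0$, and is at least $\sigma^2+1+2\mathbb E|e-e_0|^s$ in general. Both upward shifts above therefore persist. If $nu_n^2>4M$, the second family of Lemma 5 gives a third shift, of size $cu_n^s$. Otherwise $u_n^s\le2\sqrt{M/n}$, which the shift from $P_a$ already covers. Using the largest shift completes the proof. □

## C Proof of Theorem 3

**Upper bound.** With probability at least $1-2K\alpha=1-\delta$, both parts of Theorem 1 hold for every arm. On this event $k^*$ is never removed. Any other arm $k$ is removed once $2c_k\beta_k+2c_{k^*}\beta_{k^*}<\Delta_k$. Each half-width is $O(U_n+\sqrt{\ell_n/n}+\ell_n/n)$. By Corollary 1, removal occurs by
$$n=O\Big(\Delta_k^{-2}\log\frac{K\log(1/\Delta_k)}\delta+H_\nu(\Delta_k)\Big).$$
Arm $k^*$ is sampled only until the last removal. Summing over arms gives the bound.

**Lower bound.** Take any $K$ laws in $\mathcal P$. Draw $(X,Y)$ from their common marginal, and then draw $Z^1,\dots,Z^K$ independently from the respective conditional laws. Arm $k$ observes $(Z^k,X,Y)$.

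Refactor this joint law in the causal order covariates, treatment, outcome. Since $\mathbb E[Y\mid X,Z^1,\dots,Z^K]=1/2$, the covariates affect only the spread of $Y$, and every adjustment formula identifies the average effect. Each arm's law can be changed without affecting the others.

The base instance gives every arm the law $P_0$, with $c_1=1$ and $c_k=1+\Delta_k/\sigma_0^2$ for $k\ge2$. Arm $1$ is optimal. It ceases to be optimal if its variance rises by $2\Delta_1$, or if the variance of an arm $k\ge2$ falls by $2\Delta_k$. Let $\mathsf N_k$ be the number of observations of arm $k$.

First change arm $k$ to $P_a$, with $|a|=32\Delta_k$ and the appropriate sign. The probability of returning arm $1$ drops from at least $1-\delta$ to at most $\delta$. The change-of-measure inequality [14, Lemma 1] then gives
$$\mathbb E[\mathsf N_k]\,\mathrm{KL}(P_0\|P_a)\ge\log\frac1{2.4\,\delta}.$$
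By (8), $\mathbb E[\mathsf N_k]\ge c\Delta_k^{-2}\log(1/\delta)$. This settles the case $\nu>1/4$.

For $\nu\le1/4$, take $n=\lfloor c'H_\nu(\Delta_k)\rfloor$ with $c'$ small. For small gaps, Corollary 1 gives $cU_n-C/n\ge2\Delta_k$. Change arm $k$ to the mixture of Lemma 5 with the appropriate sign.

The event of returning arm $1$ with $\mathsf N_k\le n$ depends on arm $k$ only through its first $n$ observations. By Lemma 3, its probability on the base instance is at most $\delta+0.15$. Hence $\mathbb P(\mathsf N_k\le n)\le2\delta+0.15\le1/4$, and $\mathbb E[\mathsf N_k]\ge cH_\nu(\Delta_k)$. Averaging the two bounds and summing over $k$ completes the proof. □
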